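# How Many Positive Components Does an Approximately Composable Attention Cache Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention prefix built from two additive dictionaries can be stored as a sum of positive product components. For distinct keys, an open query set and zero error, the least number of components is known to be the nonnegative rank of the occupancy matrix. We characterize the count at nonzero error, for arbitrary keys and any bounded query set. The governing quantity is a convex relaxation $\tau_\varepsilon$ that charges each component its largest share of attention. For keys and values in the unit ball and queries of norm at most $\rho$, tolerance $\varepsilon\le1/3$ requires $\tau_\varepsilon/4$ components, and
$$O\big(\tau_\varepsilon(1+\rho-\log\tau_\varepsilon)^2/\delta^2\big)$$
components achieve tolerance $\varepsilon+\delta$ after every exact tail. Neither dimension nor dictionary size enters. The bound is optimal up to an absolute constant, jointly in $\tau_\varepsilon$, $\rho$ and $\delta$. Its largest value, of order $e^\rho/\delta^2$, is required at small $\delta$ by a cache that eight signed components represent exactly.

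## 1 Introduction

A compressed prefix is used together with tokens that arrive later. It must therefore preserve its attention mass as well as its normalized output. Anonymous (2026), called the source paper below, studies this requirement when keys and values are sums of entries from two dictionaries. A matrix $W$ records the weight of each pair, and the stored state replaces $W$ by a sum of $R$ nonnegative rank-one matrices.

The main characterization in that paper, its Theorem 2, assumes distinct combined keys and a query domain with interior. It shows that exact composition needs exactly $\operatorname{rank}_+(W)$ components. The proof recovers every entry of $W$ from the partition function, which is no longer possible once error is allowed. The source paper's only lower bound on the count at positive tolerance concerns one $4\times4$ matrix. That matrix needs four positive components at error $1/502$, although three signed components are exact.

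Attention coresets give the other known bounds, because one token is one component. The best dimension-free bound we know in the literature is $O(e^{2\rho}/\varepsilon^2)$ (Cohen, 2026). Such bounds do not see product structure, so they cannot say which caches have short product states.

We show that the count is controlled by how much attention a query can direct to each component. A component that can take over the softmax has unit cost. A component whose share stays small at every query has a correspondingly small cost.

**Contributions.** Theorem 1 bounds the component count of every cache on both sides by this cost. Its upper bound comes from a pruning theorem for arbitrary blocks of tokens (Theorem 2). Theorem 3 shows that the factor between the two sides is optimal throughout the range of costs. Theorem 4 enlarges the three-versus-four gap between signed and positive states to the largest possible order. Theorem 5 expresses the cost through finite lists of query/tail probes.

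## 2 Accurate states and their fractional count

We use the representation class of the source paper. Fix dictionaries $(\mu_j,\nu_j)_{j\le m}$ and $(x_i,y_i)_{i\le s}$, and put
$$k_{ji}=\mu_j+x_i\in\mathbb R^d,\qquad v_{ji}=\nu_j+y_i\in\mathbb R^p .$$
We scale so that $\|k_{ji}\|,\|v_{ji}\|\le1$ for all pairs. The occupancy $W\ge0$ is nonzero. The query set $Q$ is any nonempty subset of the ball of radius $\rho>0$. For a real matrix $M$, let
$$Z_M(q)=\sum_{ji}M_{ji}e^{q^\top k_{ji}},\qquad N_M(q)=\sum_{ji}M_{ji}e^{q^\top k_{ji}}v_{ji}.$$

A tail $T$ is a finite, possibly empty, set of positively weighted tokens with arbitrary keys and with values in the unit ball. Its sums are $Z_T,N_T$, and the combined output is $o_{M,T}=(N_M+N_T)/(Z_M+Z_T)$. Call $M\ge0$ *$\varepsilon$-accurate* if, for every $q\in Q$ and every tail,
$$\|N_M+N_T-(Z_M+Z_T)\,o_{W,T}\|\le\varepsilon\,(Z_M+Z_T).\tag{1}$$
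This is the condition $\|o_{M,T}-o_{W,T}\|\le\varepsilon$ with its denominator cleared. The accurate matrices thus form a closed convex set. The *component count* is
$$R_\varepsilon=\min\{\operatorname{rank}_+(M): M\text{ is }\varepsilon\text{-accurate}\}.$$
A state with $R$ components stores $(m+s)(d+p+R)$ scalars. Throughout, $c$ and $C$ denote positive absolute constants.

**What accuracy preserves.** The next lemma is a quantitative form of the source paper's two-tail argument (Appendix A.1).

**Lemma 1.**

(a) *If $M$ is $\varepsilon$-accurate and $\varepsilon\le1/3$, then $Z_W/4\le Z_M\le4Z_W$ on $Q$. If $\varepsilon\le1/10$, then also $|Z_M-Z_W|\le5\varepsilon Z_W$ and $\|N_M-N_W\|\le7\varepsilon Z_W$.*

(b) *Let $M\ge0$ be nonzero and $\eta\le1/2$. If $\|(Z_{M'},N_{M'})-(Z_M,N_M)\|\le\eta Z_M$ at a query, then $\|o_{M',T}-o_{M,T}\|\le3\eta$ there for every tail.*

**Charging components by their share.** The *peak share* of a nonnegative matrix $P$ is $\operatorname{sh}(P)=\sup_{q\in Q}Z_P(q)/Z_W(q)$. The *fractional count* is
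$$\tau_\varepsilon=\min\Big\{\sum_\ell\operatorname{sh}(P_\ell):\ P_\ell\ge0\text{ has rank one},\ \sum_\ell P_\ell\text{ is }\varepsilon\text{-accurate}\Big\}.\tag{2}$$
Any finite number of summands is allowed, which makes the problem convex. To see this, let
$$\mathcal P=\{P\ge0:\ \operatorname{rank}P\le1,\ \operatorname{sh}(P)\le1\}.$$
Then $\tau_\varepsilon$ is the least $t$ for which $t\operatorname{conv}\mathcal P$ contains an accurate matrix. The minimum is attained because $\mathcal P$ is compact. This definition adapts the self-scaled bound of Fawzi & Parrilo (2014), with domination of partitions in place of domination of entries.

## 3 Attention shares determine approximate positive complexity

**Theorem 1 (Component count at nonzero tolerance).** *For every cache and query set as above, every $0\le\varepsilon\le1/3$ and every $0<\delta\le1$, we have $1/4\le\tau_\varepsilon\le e^\rho$ and*
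$$R_\varepsilon\ge\frac{\tau_\varepsilon}{4},\qquad R_{\varepsilon+\delta}\le C\,\frac{\tau_\varepsilon\,(1+\rho-\log\tau_\varepsilon)^2}{\delta^2}.\tag{3}$$

**An example.** Suppose $W=AB^\top$ with all factor entries in $[1,2]$. If there are $n$ columns, each has peak share at most $4/n$. Hence $O((1+\rho)^2/\delta^2)$ components suffice for any dictionaries.

Neither exact rank nor token selection gives this conclusion. The choice $A=B=I+\mathbf 1\mathbf 1^\top$ has nonnegative rank $m$. Take also $m=\lfloor e^\rho\rfloor$, $\mu_j=\nu_j=e_j$ and a zero right dictionary. At the query $\rho e_j$, output coordinate $j$ is at least $1/2$. Every weighted subset with error below $1/2$ must therefore keep $m$ tokens.

The upper bound in (3) deletes and reweights whole components. It uses nothing about their internal structure, so it also applies to products of more than two dictionaries.

**Theorem 2 (Block pruning).** *Consider finitely many nonempty blocks of positively weighted tokens, with keys and values in the unit ball. Let their states be $(Z_\ell,N_\ell)$, with sum $(Z,N)$. Suppose*
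$$\sum_\ell\sup_Q\frac{Z_\ell}{Z}\le\sigma\le\Lambda,\qquad\Lambda\ge e^\rho,$$
*and put $H=1+\log(\Lambda/\sigma)$. For $0<\eta\le1/2$ there are weights $c_\ell\ge0$, at most $C\sigma H^2/\eta^2$ of them nonzero, such that*
$$\Big\|\sum_\ell c_\ell(Z_\ell,N_\ell)-(Z,N)\Big\|\le\eta Z\quad\text{on }Q.$$

**Why the dimension disappears.** After recentering the keys, the partition becomes a Gaussian mixture whose value is at least $e^{-\rho}$ at every query. Each query then has a ball of substantial mass around it. Only a limited number of these balls can be disjoint, whatever the dimension, so the queries fall into few cells.

Within a cell, Gaussian smoothing of the query bounds a randomly signed sum of $n$ light blocks by $O(H\sqrt{\sigma/n})$ in relative terms. The Gaussian correlation inequality combines the cells without a union bound. The resulting partial coloring removes a constant fraction of the blocks, and we repeat. Appendix B proves Theorems 1 and 2.

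## 4 The factor between the two bounds is optimal

**Theorem 3 (Matching lower bound).** *Let $\rho\ge7$, $1\le\tau_*\le e^\rho$ and $0<\delta\le10^{-3}$. There are a cache with zero values and distinct combined keys, and a convex query set with nonempty interior, such that $c\tau_*\le\tau_0\le C\tau_*$ and*
$$R_\delta\ \ge\ \tfrac12\operatorname{rank}_+(W)\ \ge\ c\,\frac{\tau_0\,(1+\rho-\log\tau_0)^2}{\delta^2}.$$

**Why small shares can still require many components.** The occupancy is diagonal, and its tokens form about $\tau_*$ groups. A query can select a group, but it changes the relative weights inside a group by only a bounded factor. This keeps the total share small. Sign-pattern queries nevertheless detect both off-diagonal mass and uneven row sums. A positive state with little of either needs a separate component for most rows (Appendix C).

**How long the exact formula survives.** By (3), the inequality $R_\delta\ge\frac12\operatorname{rank}_+(W)$ can hold only when
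$$\delta\le C\,(1+\rho-\log\tau_0)\sqrt{\tau_0/\operatorname{rank}_+(W)}.$$
The caches in Theorem 3 satisfy the source paper's hypotheses and attain this threshold up to a constant.

## 5 A separation from signed components

Since $e^{-h}(1+h)^2\le4/e$ for $h\ge0$, Theorem 1 gives $R_\varepsilon\le Ce^\rho/\varepsilon^2$ for every cache. This many positive components can be necessary even when a very short signed state is exact.

**Theorem 4 (Largest gap between signed and positive states).** *Let $\rho\ge2$ and $0<\varepsilon\le10^{-5}$, and let $Q$ be the full ball of radius $\rho$. There is a cache with $R_\varepsilon\ge c\,e^\rho/\varepsilon^2$ for which a real matrix of rank at most*
$$7+\Big\lceil\frac{10\rho}{\log(1/\varepsilon)}\Big\rceil$$
*gives exact attention at every query and after every tail. For $\varepsilon\le e^{-10\rho}$, this rank is at most eight.*

**Curvature supplies the obstruction.** The right values lie on low-dimensional spheres. A signed state needs only a linear basis for them. A positive state must produce each value as an average, and an average of sphere points stays near the sphere only if those points are mostly close together (Appendix D). The construction has repeated keys. They can be made distinct while keeping the positive lower bound and making the signed error arbitrarily small.

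## 6 Finite-probe certificates

A *probe* consists of a query $q\in Q$, a tail $T$ and a unit vector $h$. Write $o=o_{W,T}(q)$. Testing (1) in direction $h$ gives the linear inequality $\langle\Gamma,M\rangle\ge b$, where
$$\Gamma_{ji}=e^{q^\top k_{ji}}\big[\varepsilon-h^\top(v_{ji}-o)\big],\qquad b=h^\top(N_T-Z_To)-\varepsilon Z_T.$$

**Theorem 5 (Dual form).** *For $0\le\varepsilon\le1/3$, the number $\tau_\varepsilon$ is the supremum of $b$ over nonnegative combinations $(\Gamma,b)$ of at most $ms$ probes that satisfy $\langle\Gamma,P\rangle\le1$ for all $P\in\mathcal P$.*

Up to the factor and tolerance increment in (3), every lower bound on the count therefore follows from one inequality about a single component. Membership in $\mathcal P$ still refers to all of $Q$. Appendix E gives the proof.

## 7 Related Work

**Positive factors and convex relaxations.** The cache model and the exact characterization are due to Anonymous (2026). Fawzi & Parrilo (2014) introduced self-scaled relaxations, with their duals, as lower bounds on nonnegative rank. The closest precedent for a converse is Kol et al. (2014), who show that approximate nonnegative rank and the smooth rectangle bound agree on a logarithmic scale, up to a constant factor and an additive term. Their error is entrywise. Theorem 1 concerns attention outputs, is independent of the matrix size, and has an optimal loss.

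**Coresets and sensitivity.** Liberty et al. (2026) obtain attention coresets of size $O(\sqrt d\,e^{\rho+o(\rho)}/\varepsilon)$ when $p=d$. Cohen (2026) sharpens the dependence on $\rho$ and gives the dimension-free bound quoted in the introduction. These results select unweighted tokens and assume centered keys, and their dimension-dependent bounds can be better in low dimension. Lower bounds on the size of a token subset do not bound the number of product components. Our constructions borrow group selection from Liberty et al., and sign queries on orthogonal keys appear in Cohen's Proposition 1.5. Peak share is sensitivity in the sense of Langberg & Schulman (2010). Alishahi & Phillips (2024) give dimension-free sensitivity sampling for classification losses.

**Tools.** The passage from exponential to Gaussian kernels is standard; see Bozzai & Rothvoss (2023). Tai (2022) localizes Gaussian discrepancy using a grid in fixed dimension. Our smoothing step follows the PAC-Bayesian method of Catoni & Giulini (2017). The partial coloring argument is that of Gluskin (1989) and Giannopoulos (1997), and repeated reweighting is used for sparsification by Reis & Rothvoss (2020).

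## 8 Discussion

**What a positive state pays for.** Exact composition pays for every rank-one summand of the occupancy. Approximate composition pays for the attention that queries can direct to those summands. Any factorization with known share bounds can be shortened by Theorem 2, however long it is.

**Scope.** Theorem 1 determines the count up to a factor and a tolerance increment. Theorem 3 shows that the factor is optimal in the worst case at each scale of $\tau_0$, although individual caches can do better. Its query set is a convex body inside the ball. For the full ball we prove sharpness of the overall maximum, $\Theta(e^\rho/\varepsilon^2)$. The lower bounds fix the dictionaries and let the dimension grow. We give no efficient algorithm for computing $\tau_\varepsilon$ and make no empirical claims.

## A Two reductions

### A.1 Proof of Lemma 1

(a) Append one token with key zero, weight $t>0$ and value $\pm z$, where $\|z\|=1$. For a prefix of mass $Z$, the two outputs differ by $2tz/(Z+t)$. Accuracy for both tails gives
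$$\Big|\frac t{Z_M+t}-\frac t{Z_W+t}\Big|\le\varepsilon .$$
Letting $t\to0$ excludes $Z_M=0$. Taking $t=\sqrt{Z_MZ_W}$ gives $|\sqrt{Z_M}-\sqrt{Z_W}|\le\varepsilon(\sqrt{Z_M}+\sqrt{Z_W})$. Hence $Z_M/Z_W\in[1/\kappa,\kappa]$, where $\kappa=(1+\varepsilon)^2/(1-\varepsilon)^2$.

We have $\kappa\le4$ for $\varepsilon\le1/3$, and $\kappa\le1+5\varepsilon$ for $\varepsilon\le1/10$. The numerator bound follows from
$$N_M-N_W=Z_M(o_{M,\emptyset}-o_{W,\emptyset})+(Z_M-Z_W)\,o_{W,\emptyset}.$$

(b) The output difference equals
$$\frac{(N_{M'}-N_M)-(Z_{M'}-Z_M)\,o_{M,T}}{Z_{M'}+Z_T}.$$
Since $\|o_{M,T}\|\le1$, its norm is at most $\sqrt2\eta/(1-\eta)\le3\eta$. ∎

### A.2 Attention as a Gaussian mixture

**Lemma 2.** *Given finitely many weights $w_a>0$ and keys $\|k_a\|\le1$, there are a probability vector $\pi$ and points $z_a$ with the following property. For $\|q\|\le\rho$ and $u=q/\sqrt\rho$,*
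$$\frac{w_ae^{q^\top k_a}}{\sum_bw_be^{q^\top k_b}}=\frac{\pi(a)e^{-\|u-z_a\|^2/2}}{F(u)},\qquad F(u):=\sum_a\pi(a)e^{-\|u-z_a\|^2/2}\ge e^{-\rho}.$$

*Proof.* Let $\bar k$ minimize the coercive function $k\mapsto\sum_aw_ae^{\rho\|k_a-k\|^2/2}$. Set $z_a=\sqrt\rho\,(k_a-\bar k)$ and $\pi(a)\propto w_ae^{\|z_a\|^2/2}$. As a function of $a$, the product $\pi(a)e^{-\|u-z_a\|^2/2}$ is proportional to $w_ae^{q^\top k_a}$. This proves the identity.

Stationarity at $\bar k$ gives $\mathbb E_\pi z_a=0$. Thus $\bar k=\mathbb E_\pi k_a$ and $\mathbb E_\pi\|z_a\|^2\le\rho$. By Jensen's inequality,
$$F(u)\ge\exp\big(-\tfrac12\|u\|^2-\tfrac12\mathbb E_\pi\|z_a\|^2\big)\ge e^{-\rho}.\qquad∎$$

## B Complete pruning proof

Sections B.1–B.3 do not use the dictionaries, and their notation is local.

### B.1 A Gaussian bound for exponential sums

**Lemma 3.** *For $\ell\le n$, let $Y_\ell(\xi)=\sum_ab_{\ell a}e^{\xi^\top z_a}\bar v_a$ be finite sums with $b_{\ell a}\ge0$ and $\|\bar v_a\|\le1$. Let $X$ lie in the ball of radius $r$ about zero. Suppose $\alpha,V>0$ satisfy*
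$$\sum_\ell\Big(\sum_ab_{\ell a}e^{\xi^\top z_a+\alpha\|z_a\|^2/2}\Big)^2\le V\qquad(\xi\in X).$$
*For a standard Gaussian $g\in\mathbb R^n$ and $x>0$, with probability at least $1-e^{-x}$,*
$$\sup_{\xi\in X}\Big\|\sum_\ell g_\ell Y_\ell(\xi)\Big\|\le2\sqrt{V\Big(\frac{r^2}{2\alpha}+\frac12+x\Big)}.$$

*Proof.* Put $K=r^2/(2\alpha)+1/2$ and $\lambda=\sqrt{(K+x)/V}$. Define
$$\phi_\ell(\zeta,w)=\sum_ab_{\ell a}e^{\zeta^\top z_a-\alpha\|z_a\|^2/2}\,w^\top\bar v_a,\qquad\Phi=\lambda\sum_\ell g_\ell\phi_\ell-\frac{\lambda^2}2\sum_\ell\phi_\ell^2 .$$
Let $\mathsf G_{\xi,h}$ be the law $N(\xi,\alpha I)\otimes N(h,I)$ for $(\zeta,w)$. For fixed $(\zeta,w)$ we have $\mathbb E_ge^\Phi=1$. By Fubini's theorem and Markov's inequality, $\mathbb E_{\mathsf G_{0,0}}e^\Phi\le e^x$ with probability at least $1-e^{-x}$.

Fix such a $g$. A change of measure and Jensen's inequality give, for all $\xi\in X$ and unit $h$,
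$$\mathbb E_{\mathsf G_{\xi,h}}\Phi\le\mathrm{KL}(\mathsf G_{\xi,h}\|\mathsf G_{0,0})+x\le K+x.$$
Under $\mathsf G_{\xi,h}$, the variable $e^{\zeta^\top z-\alpha\|z\|^2/2}$ has mean $e^{\xi^\top z}$ and $L^2$ norm $e^{\xi^\top z+\alpha\|z\|^2/2}$. Also $\mathbb E(w^\top\bar v_a)^2\le2$. Therefore $\mathbb E\phi_\ell=h^\top Y_\ell(\xi)$, and Minkowski's inequality gives $\sum_\ell\mathbb E\phi_\ell^2\le2V$. It follows that
$$h^\top\sum_\ell g_\ell Y_\ell(\xi)\le\lambda V+\frac{K+x}\lambda=2\sqrt{V(K+x)}.\qquad∎$$

### B.2 One round of deletion

Let $\pi_1,\dots,\pi_n$ be nonnegative measures on a finite set of tokens $(z_a,\bar v_a)$, where $\|\bar v_a\|\le1$. Write $|\pi_\ell|$ for total mass, and put
$$F_\ell(u)=\sum_a\pi_\ell(a)e^{-\|u-z_a\|^2/2},\qquad S_\ell(u)=\sum_a\pi_\ell(a)e^{-\|u-z_a\|^2/2}\bar v_a .$$

**Lemma 4.** *Let $1\le\sigma\le\min(n,\Lambda)$ and $H=1+\log(\Lambda/\sigma)$. Suppose a function $F\ge1/\Lambda$ on a set $U$ satisfies*
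$$\sum_\ell F_\ell\le F,\qquad F_\ell\le\frac\sigma nF,$$
*and suppose $|\pi_\ell|\le1/n$ for all $\ell$. Fix $y_1,y_2\in\mathbb R^n$. Then some $\chi\in\{-1,0,1\}^n$ has more than $n/8$ entries equal to $-1$ and satisfies*
$$\Big\|\sum_\ell\chi_\ell S_\ell\Big\|\le C_1H\sqrt{\frac\sigma n}\,F\ \text{ on }U,\qquad|\chi^\top y_i|\le16\|y_i\|\quad(i=1,2),$$
*where $C_1=192e^6$.*

*Proof.* Let $\pi=\sum_\ell\pi_\ell$, so $|\pi|\le1$. If $\pi=0$, the condition on $U$ is automatic and only Step 4 is needed. Assume $\pi\ne0$.

*Step 1: cells.* Give $u\in U$ the level $j=\lfloor\log(\Lambda F(u))\rfloor\ge0$. With $f_j=e^j/\Lambda$, we have $f_j\le F(u)<ef_j$. Give $u$ the least scale $t\in\{8H,16H,32H,\dots\}$ for which
$$\pi\{a:\|z_a-u\|^2\le t\}\ge f_je^{-t}.\tag{4}$$
Such a scale exists because the left side tends to $|\pi|>0$.

Consider the points of one level $j$ and one scale $t$. A subset with pairwise distances above $2\sqrt t$ has disjoint balls in (4), so it has at most $e^t/f_j$ members. Choose a maximal such subset as centers. Assign each point $u$ to a center $u_0$ within distance $2\sqrt t$. Subdivide further by $b=\lfloor\|u-u_0\|^2\rfloor$, which takes at most $4t+1\le e^t$ values. This gives at most $\Lambda e^{2t-j}$ cells of level $j$ and scale $t$.

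*Step 2: variance.* Fix $u$ of scale $t$, and let $p_\ell=F_\ell(u)/F(u)$. Then $\sum_\ell p_\ell\le1$ and $p_\ell\le\sigma/n$. We claim that
$$\sum_\ell p_\ell^2\le\frac\sigma n\beta_t,\qquad\beta_t=\begin{cases}1,&t=8H,\\e^{-t/8},&t\ge16H.\end{cases}\tag{5}$$
The first case is immediate. In the second, (4) fails at $t/2$. Tokens with $\|z_a-u\|^2\le t/2$ therefore contribute at most $e^{-t/2}$ to $\sum_\ell p_\ell$. The other tokens contribute at most $e^{-t/4}\Lambda/n$ to each $p_\ell$. Splitting one factor of $p_\ell^2$ into these two parts gives
$$\sum_\ell p_\ell^2\le\frac\sigma n\big(e^{-t/2}+e^{H-1-t/4}\big)\le\frac\sigma ne^{-t/8},$$
where the last step uses $1\le H\le t/16$.

Now let $\gamma=2/t\le1/4$, and widen the kernel:
$$G_\ell=\frac1{F(u)}\sum_a\pi_\ell(a)e^{-(1-\gamma)\|u-z_a\|^2/2}.$$
Two applications of Hölder's inequality give
$$G_\ell\le p_\ell^{1-\gamma}\Big(\frac\Lambda n\Big)^\gamma,\qquad\sum_\ell p_\ell^{2-2\gamma}\le\Big(\sum_\ell p_\ell\Big)^{2\gamma}\Big(\sum_\ell p_\ell^2\Big)^{1-2\gamma}.$$
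Together with (5) and $t\ge8H$, these yield
$$\sum_\ell G_\ell^2\le\frac\sigma n\Big(\frac\Lambda\sigma\Big)^{4/t}\beta_t^{1-2\gamma}\le e^{1/2}\,\frac\sigma n\,\beta_t^{1/2}.\tag{6}$$

*Step 3: one cell.* Fix a cell with data $(j,t,u_0,b)$. Put $\xi=u-u_0$ and $z_a'=z_a-u_0$. We apply Lemma 3 to the points $z_a'$, with
$$b_{\ell a}=f_j^{-1}e^{-b/2}\pi_\ell(a)e^{-\|z_a'\|^2/2},\qquad r=2\sqrt t,\qquad\alpha=1/t,\qquad x=3t.$$
For these coefficients,
$$Y_\ell(\xi)=\theta(u)\frac{S_\ell(u)}{F(u)},\qquad\theta(u)=\frac{F(u)}{f_j}e^{(\|\xi\|^2-b)/2}\in[1,e^{3/2}].$$
Moreover,
$$\frac{\alpha\|z_a'\|^2}2\le\frac{\|z_a-u\|^2+\|\xi\|^2}t\le\frac{\gamma\|z_a-u\|^2}2+4.$$
The $\ell$th inner sum in the hypothesis of Lemma 3 is thus at most $e^{11/2}G_\ell$. By (6), we may take $V=e^{12}(\sigma/n)\beta_t^{1/2}$.

We have $r^2/(2\alpha)+1/2+x\le4t^2$. We also have $t\beta_t^{1/4}\le12H$, because $te^{-t/32}\le32/e$. Hence, with probability at least $1-e^{-3t}$,
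$$\Big\|\sum_\ell g_\ell S_\ell(u)\Big\|\le48e^6H\sqrt{\frac\sigma n}\,F(u)\quad\text{throughout the cell}.\tag{7}$$

*Step 4: all cells.* Each condition (7) defines a closed symmetric convex set of vectors $g$. So does each slab $|g^\top y_i|\le4\|y_i\|$, which fails with probability at most $2e^{-8}$. Let $\mathcal K$ be the intersection of all these sets. Their failure probabilities sum to at most
$$\sum_{j,t}\Lambda e^{-t-j}+4e^{-8}\le4\Lambda e^{-8H}+4e^{-8}\le8e^{-8}n,$$
using $\Lambda=\sigma e^{H-1}$ and $\sigma\le n$.

The Gaussian correlation inequality (Royen, 2014) states that $\Pr(g\in A\cap B)\ge\Pr(g\in A)\Pr(g\in B)$ for closed convex sets $A,B$ symmetric about zero. It extends to countable intersections by taking limits. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain $\Pr(g\in\mathcal K)\ge e^{-n/100}$.

For any $z$, symmetry gives
$$\Pr(g\in\mathcal K+z)=e^{-\|z\|^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal K}(g)\cosh(g^\top z)\big]\ge e^{-\|z\|^2/2}\Pr(g\in\mathcal K).$$
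Each translate $\mathcal K+\omega/4$ with $\omega\in\{\pm1\}^n$ therefore has measure at least $e^{-n/32-n/100}>e^{-n/8}$. Some point lies in more than $2^ne^{-n/8}$ of these translates.

By Hoeffding's inequality, a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. So two translates containing that point have sign vectors $\omega,\omega'$ differing in more than $n/4$ places. Then $\chi=(\omega-\omega')/2$ lies in $4\mathcal K$, and either $\chi$ or $-\chi$ has more than $n/8$ negative entries. ∎

### B.3 Proof of Theorem 2

Treat tokens in different blocks as distinct, and apply Lemma 2 to all of them. Let $\pi_\ell$ be the restriction of $\pi$ to block $\ell$. Put $\bar v_a=(1,v_a)/\sqrt2$ and $U=Q/\sqrt\rho$. Then
$$F=\sum_\ell F_\ell\ge1/\Lambda,\qquad\sqrt2\,S_\ell/F=(Z_\ell,N_\ell)/Z.$$
Let $s_\ell=\sup_UF_\ell/F$, so that $1\le\sum_\ell s_\ell\le\sigma$.

Start with all $c_\ell=1$. We maintain the three bounds
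$$\sum_\ell c_\ell|\pi_\ell|\le2,\qquad\sum_\ell c_\ell s_\ell\le2\sigma,\qquad\sup_U\frac{\|\sum_\ell(c_\ell-1)S_\ell\|}F\le\frac\eta{\sqrt2}.\tag{8}$$
The first coordinate of the third bound implies $\sum_\ell c_\ell F_\ell\le2F$.

Suppose $n>n_0:=C_2\sigma H^2/\eta^2$ weights are nonzero, where $C_2\ge2$. By Markov's inequality, $n'\ge n/2$ of these blocks satisfy both $c_\ell|\pi_\ell|\le8/n$ and $c_\ell s_\ell\le8\sigma/n$. Their measures $c_\ell\pi_\ell/8$ meet the hypotheses of Lemma 4, with $n'$ in place of $n$. Apply it with $y_1=(c_\ell|\pi_\ell|)_\ell$ and $y_2=(c_\ell s_\ell)_\ell$. On these blocks, replace $c_\ell$ by $c_\ell(1+\chi_\ell)$.

More than $n/16$ weights vanish. The three quantities in (8) grow by at most
$$128/\sqrt n,\qquad128\sigma/\sqrt n,\qquad8C_1H\sqrt{2\sigma/n},$$
respectively. The number of nonzero weights shrinks by a factor of $15/16$ or less in each round. The sum of $n^{-1/2}$ over all rounds performed is therefore at most $32n_0^{-1/2}$.

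The three quantities start at $1$, at most $\sigma$, and $0$. A large enough absolute constant $C_2$ thus preserves (8) at every round. The process ends with at most $n_0$ nonzero weights, and the third bound in (8) is the claim. ∎

### B.4 Proof of Theorem 1

Decompose $W$ into its nonzero entries. By Lemma 2, entry $a$ has peak share at most $e^\rho\pi(a)$. Hence $\tau_\varepsilon\le e^\rho$.

By Lemma 1(a), each nonnegative summand of an accurate matrix has peak share at most four. Hence $\tau_\varepsilon\le4R_\varepsilon$.

Finally, let $M=\sum_\ell P_\ell$ attain (2). Since $Z_M\ge Z_W/4$,
$$1\le\sum_\ell\sup_Q Z_{P_\ell}/Z_M\le4\tau_\varepsilon .$$
Apply Theorem 2 to the blocks $P_\ell$, with $\sigma=4\tau_\varepsilon$, $\Lambda=4e^\rho$ and $\eta=\delta/3$. Then $H=1+\rho-\log\tau_\varepsilon$. By Lemma 1(b), the matrix $\sum_\ell c_\ell P_\ell$ is $(\varepsilon+\delta)$-accurate, and it has the stated number of components. ∎

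## C The matching lower bound in full detail

### C.1 Two construction tools

Write $\operatorname{off}(M)$ for the sum of the off-diagonal entries of $M$.

**Lemma 5.** *Every nonnegative $n\times n$ matrix satisfies*
$$\operatorname{rank}_+(M)\ge n\big(1-\|M\mathbf 1-\mathbf 1/n\|_1-2\operatorname{off}(M)\big).$$

*Proof.* Take a factorization with $R$ components. For each component $ab^\top$, mark one index $j_*$ maximizing $b_j$. In any other row $j$, the diagonal entry $a_jb_j$ is at most the off-diagonal entry $a_jb_{j_*}$. The rows that are never marked thus have total mass at most $2\operatorname{off}(M)$. There are at least $n-R$ of them, so their mass is also at least $(n-R)/n-\|M\mathbf 1-\mathbf 1/n\|_1$. ∎

**Query budgets add.** Suppose each combined key consists of one unit vector in each of several orthogonal subspaces. Suppose the query has norm at most $r_b$ in subspace $b$, where $\sum_br_b\le\rho$. In that subspace, multiply keys by $\sqrt{r_b/\rho}$ and queries by the reciprocal. Scores are unchanged, keys have norm at most one, and queries have squared norm at most $\rho\sum_br_b\le\rho^2$. We describe both constructions before this rescaling.

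### C.2 Proof of Theorem 3

Set
$$L=\min(\lfloor\tau_*\rfloor,\lfloor e^{\rho-7}\rfloor),\qquad\lambda=\log(L+1),\qquad h=\frac{\rho-\lambda}6,\qquad D=\Big\lfloor\frac h{1000\delta}\Big\rfloor .$$
Then $\tau_*/(2e^7)\le L\le\tau_*$, $h\ge1$ and $D\ge h/(2000\delta)$. Also
$$\delta\max(1,D/h)\le10^{-3}.\tag{9}$$

Let $n=LD^2$. Index rows by $(g,a_1,a_2)\in[L]\times[D]^2$ and columns by $(g',a_1',a_2')$ in the same set. Take $W=I/n$ and zero values. In seven orthogonal subspaces, the left key is $(e_g,e_{a_1},e_{a_2},e_{(a_1,a_2)})$ and the right key is $(e_{g'},e_{a_1'},e_{a_2'})$. All combined keys are distinct.

A query consists of seven tables and assigns a pair the score
$$\alpha(g)+\phi_1(a_1)+\phi_2(a_2)+\psi(a_1,a_2)+\alpha'(g')+\phi_1'(a_1')+\phi_2'(a_2').$$
The set $Q$ requires $\|\alpha\|_2\le\lambda$. It requires each other table to have Euclidean norm at most $h$ and entries in $[-1,1]$. This set is convex with nonempty interior, and its budgets sum to $\rho$.

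*The fractional count.* Two occupied pairs with the same $g$ have scores differing by at most $12$. Each therefore has peak share at most $e^{12}/D^2$, which gives $\tau_0\le e^{12}L$.

Conversely, exact accuracy forces $Z_M=Z_W$ on an open set. Distinct exponentials are linearly independent there, so $M=W$. A nonnegative rank-one summand of a diagonal matrix has only one nonzero entry. An entry of weight $w$ in group $g$ has share $w(L+1)/2$ at the query $\alpha=\lambda e_g$ with all other tables zero. Hence $\tau_0\ge(L+1)/2$, and
$$1+\rho-\log\tau_0\le1+\log2+6h\le8h .$$

Now let $M$ be $\delta$-accurate and put $\Delta=M-W$. Lemma 1 gives $|Z_\Delta|\le5\delta Z_W$ on $Q$. In particular, the entries of $\Delta$ sum to at most $5\delta$ in absolute value. In the queries below, unspecified tables are zero.

*Group indices agree.* Fix $g_0$, and use $\alpha\in\{0,\lambda e_{g_0}\}$ and $\alpha'\in\{0,(\log2)e_{g_0}\}$. The four values of $Z_W$ are at most $1,2,2,4$. The alternating sum of the four values of $Z_\Delta$ is $L\sum_{g=g'=g_0}\Delta$, so this has absolute value at most $45\delta$. Summing over $g_0$ gives $|\sum_{g=g'}\Delta|\le45\delta$. Since $W$ is diagonal, the mass of $M$ on $g\ne g'$ is at most $50\delta\le0.05$.

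*The other indices agree.* Let $r=\min(1,h/\sqrt D)$ and $\omega\in\{\pm1\}^D$. Use the four queries $\phi_1=\pm r\omega$, $\phi_1'=\pm r\omega$. Each has $Z_W\le e^2$. The alternating sum of $Z_\Delta$ is $4\sinh^2(r)\sum\Delta\,\omega(a_1)\omega(a_1')$. By (9) and $h\ge1$,
$$\Big|\sum\Delta\,\omega(a_1)\omega(a_1')\Big|\le5e^2\delta/r^2\le0.037 .$$
Averaging over uniform $\omega$ leaves only the terms with $a_1=a_1'$. The mass of $M$ on $a_1\ne a_1'$ is thus at most $0.042$. The same holds for $a_2$, and so $\operatorname{off}(M)\le0.134$.

*Row sums are nearly uniform.* Fix $g_0$. Let $\omega\in\{\pm1\}^{D\times D}$ hold the signs of $\Delta\mathbf 1$ on that group, and let $r'=\min(1,h/D)$. Use $\alpha\in\{0,\lambda e_{g_0}\}$ and $\psi=\pm r'\omega$. The four values of $Z_W$ sum to at most $6e$. Taking the alternating sum of $Z_\Delta$ gives
$$2L\sinh(r')\sum_{a_1,a_2}|(\Delta\mathbf 1)_{(g_0,a_1,a_2)}|\le30e\delta .$$
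Summing over $g_0$ and using (9), we get $\|\Delta\mathbf 1\|_1\le0.041$.

Lemma 5 now gives $\operatorname{rank}_+(M)\ge n(1-0.041-0.268)\ge n/2$. Finally,
$$\operatorname{rank}_+(W)=n\ge\frac{Lh^2}{(2000\delta)^2}\ge c\,\frac{\tau_0(1+\rho-\log\tau_0)^2}{\delta^2}.\qquad∎$$

## D The signed separation in full detail

*Proof of Theorem 4.* Set
$$L=\lceil e^{\rho-1}\rceil-2,\quad\lambda=\log(L+1),\quad r=100\sqrt\varepsilon,\quad n=\lfloor r^{-4}\rfloor,\quad k=\Big\lceil\frac{10\rho}{\log(1/\varepsilon)}\Big\rceil .$$
Then $L\ge e^{\rho-1}/3$ and $\lambda+1<\rho$. Also $r\le\varepsilon^{1/10}$, so $r^{-k}\ge L$.

By volume, a maximal $r$-separated subset of the unit ball of $\mathbb R^b$ has at least $r^{-b}$ points. Lifting it to the upper unit hemisphere in $\mathbb R^{b+1}$ does not decrease distances. We can therefore choose $r$-separated unit vectors $\theta_1,\dots,\theta_n\in\mathbb R^5$ and $z_1,\dots,z_L\in\mathbb R^{k+1}$. Distinct vectors in either family have inner product at most $1-5000\varepsilon$.

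Index rows by $(g,a)\in[L]\times[n]$ and columns by $(g',a')$, and take $W=I/(Ln)$. The dictionaries are
$$\mu_{(g,a)}=(e_g,\theta_a),\qquad x_{(g',a')}=0,\qquad\nu_{(g,a)}=\frac{(e_a,0,0)}{\sqrt3},\qquad y_{(g',a')}=\frac{(0,\theta_{a'},z_{g'})}{\sqrt3}.$$
Rescale the two key subspaces with budgets $\lambda$ and $1$.

*The signed state.* Let $Y$ be the matrix whose rows are the right values. The right keys vanish, so $(Z_M,N_M)$ depends only on $M\mathbf 1$ and $MY$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns of $Y$. Then $W\Pi$ has the same state as $W$ at every query. Its rank is at most $1+5+(k+1)$.

*Positive states.* Let $M$ be $\varepsilon$-accurate and $\Delta=M-W$. For $\|\omega\|\le1$, the queries $(\lambda e_g,\omega)$ and $(0,\omega)$ have $Z_W\le2e$ and $Z_W\le e$. Subtract their numerator errors and apply Lemma 1(a). Since $21e\sqrt3<100$, for each $g$ we obtain
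$$\Big\|\sum_{a,g',a'}\Delta_{(g,a),(g',a')}\,e^{\omega^\top\theta_a}\,(e_a,\theta_{a'},z_{g'})\Big\|\le\frac{100\varepsilon}L.\tag{10}$$
We read the three parts of (10) separately, each time summing over $g$.

- At $\omega=0$, the first part gives $\|\Delta\mathbf 1\|_1\le100\varepsilon\sqrt n\le0.01$.
- At $\omega=0$, pairing the third part with $z_g$ gives $|\sum\Delta\,z_g^\top z_{g'}|\le100\varepsilon$.
- Pair the second part with $\omega$ and average over the unit sphere of $\mathbb R^5$. Rotation invariance gives $\mathbb E[\omega e^{\omega^\top\theta}]=\beta\theta$ for unit $\theta$, where $\beta=\mathbb E[\omega_1\sinh\omega_1]\ge1/5$. Hence $|\sum\Delta\,\theta_a^\top\theta_{a'}|\le500\varepsilon$.

The query zero gives $|\sum\Delta|\le5\varepsilon$. The function $2-z_g^\top z_{g'}-\theta_a^\top\theta_{a'}$ vanishes on the diagonal and is at least $5000\varepsilon$ elsewhere. Therefore
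$$5000\,\varepsilon\operatorname{off}(M)\le\sum\Delta\,(2-z_g^\top z_{g'}-\theta_a^\top\theta_{a'})\le610\,\varepsilon .$$
By Lemma 5, $\operatorname{rank}_+(M)\ge Ln(1-0.01-0.244)\ge ce^\rho/\varepsilon^2$. ∎

**Distinct keys.** Give right row $i$ the key $e_i$ in a new subspace, with budget $0<b<\rho-\lambda-1$. All combined keys become distinct. The lower bound uses only queries that vanish on this subspace, so it is unchanged. As $b\to0$, the difference between the states of $W\Pi$ and $W$ tends to zero uniformly on the ball, while $Z_W\ge e^{-\rho}$. By Lemma 1(b), the signed output error tends to zero uniformly over queries and tails.

## E Proof of Theorem 5

Let $(\Gamma,b)$ be an admissible combination. An accurate $M\in\tau_\varepsilon\operatorname{conv}\mathcal P$ gives $b\le\langle\Gamma,M\rangle\le\tau_\varepsilon$.

Conversely, fix $0<t<\tau_\varepsilon$. No matrix in the compact convex set $\mathcal C=t\operatorname{conv}\mathcal P$ satisfies every probe inequality. By compactness, finitely many probes already exclude all of $\mathcal C$. By Helly's theorem in $\mathbb R^{ms}$, some subfamily of at most $ms+1$ sets, taken from $\mathcal C$ and these probe constraints, has empty intersection. This subfamily includes $\mathcal C$, because $W$ satisfies every probe.

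We thus have at most $ms$ probes with $\max_r(b_r-\langle\Gamma_r,M\rangle)>0$ on $\mathcal C$. The minimax theorem gives a convex combination $(\Gamma,b)$ of them with $\langle\Gamma,M\rangle<b$ throughout $\mathcal C$. Since $0\in\mathcal C$, we have $b>0$. Rescale the combination so that $b=t$. For each $P\in\mathcal P$, taking $M=tP$ gives $\langle\Gamma,P\rangle<1$. Letting $t\uparrow\tau_\varepsilon$ completes the proof. ∎
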